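\documentclass[10pt,reqno]{amsart}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\AA{\mathcal{A}}
\def\BB{\mathcal{B}}
\def\LL{\mathcal{L}}
\def\HH{\mathcal{H}}
\def\DD{\mathcal{D}}
\def\OO{\mathcal{O}}
\def\JJ{\mathcal{J}}
\renewcommand{\d}{\mathrm{d}}
\allowdisplaybreaks

\title[The law of the smallest eigenvalue of the Gram matrix in PINNs]{On the law of the smallest eigenvalue of the Gram matrix in Physics-Informed Neural Networks with random sampling points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The smallest eigenvalue of the Gram matrix of the differential neural tangent kernel (DNTK) sets the convergence rate of wide physics-informed neural networks. When the sampling points are drawn at random, the available upper and lower bounds differ by a power of the sample size. We determine the exact order and the limit distribution of this eigenvalue for infinitely wide RePU networks with bias and of any depth, for second-order elliptic boundary value problems in any dimension $d\geq2$, and for arbitrary loss weights. The bottom of the rescaled spectrum converges to a Poisson process, and each corresponding eigenvector concentrates on two points. For the Dirichlet problem with activation order $s$ and $N$ points of each type, the smallest eigenvalue of the DNTK matrix is asymptotically $N^{-(2s+1)/(d-1)}$ times a Weibull variable if $d\geq3$. In the plane, nested clusters of $s$ boundary points produce the additional factor $(\log N)^{-2(s-2)}$. The proof also gives the limit law for the ordinary neural tangent kernel and for Mat\'ern kernels of half-integer order.
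\end{abstract}

\maketitle

\section{Introduction}

A physics-informed neural network (PINN) \cite{Raissi} approximates the solution of a boundary value problem by minimizing the squared residuals at finitely many interior and boundary points. For wide networks, gradient flow on this loss is described by a linear system, as in the neural tangent kernel (NTK) theory of regression \cite{Jacot,WangYu}. The matrix of the system is the Gram matrix of the differential neural tangent kernel (DNTK) \cite{JinWu,JinWuSym}. Its smallest eigenvalue is the exponential rate of the flow, and it enters both the rate and the required width in global convergence theorems \cite{Gao,Lyu}. These theorems become quantitative only when the size of that eigenvalue is known.

The first estimates are due to Jin and Wu \cite{JinWu}, who treat the Poisson equation and two-layer bias-free networks with the rectified power unit (RePU) $\sigma(t)=t_+^s$. Their lower bound is a power of the separation of the sampling points, and their upper bound comes from the closest pair. Both are far from decisive for independent random points, which are the standard choice in practice. For example, let $d=s=3$, take $N$ points of each type, and let the domain stay away from the origin. Then the two bounds are of the orders $N^{-32}$ and $N^{-2}$. The difficulty is that a random sample has two length scales. In dimension $n$, the typical spacing is $h=N^{-1/n}$, while the closest pair is at a distance of order $h^2$. An estimate through the separation treats the whole sample as if it were as crowded as its worst pair.

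In this work, we determine the asymptotic distribution of the smallest eigenvalues for random sampling points; see Theorem \ref{T:main}. The networks have a bias and any depth, the operator is any smooth second-order elliptic operator, and the boundary condition is of Dirichlet, Neumann or Robin type, provided that the problem is solvable for all smooth data. The two sample sizes may grow at unrelated rates. We show that the bottom of the spectrum is a superposition of two independent Poisson processes, one generated in the interior and one on the boundary, and we identify their intensities. For a network with bias in the example above, $N^{7/2}\lambda_{\min}$ converges to an exponential distribution. Each small eigenvalue comes from a close pair of points, but for all except the roughest kernels its size also depends on the surrounding points at distance $h$. On a one-dimensional boundary, nested clusters of points take over and change the order by a power of $\log N$. The condition number has a Fr\'echet limit (Corollary \ref{C:cond}), and the same argument settles the case without differential operators (Theorem \ref{T:reg}).

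We next compare with earlier eigenvalue estimates. For random data in fixed dimension, the closest result is that of Karhadkar et al.\ \cite[Corollary 2]{Karhadkar}. For shallow ReLU networks and uniform points on the $n$-dimensional sphere, they place the smallest NTK eigenvalue between $N^{-4/n}$ and $N^{-2/n}$, up to logarithms. The tight bounds in \cite{Nguyen,Bombari,Montanari} require the dimension to grow with $N$. Liu et al.\ \cite{LiuMaoXu} obtain sharp orders for shallow RePU Gram matrices with quasi-uniform nodes on the sphere. In kernel interpolation, the classical lower bound for a kernel of Mat\'ern smoothness $\nu$ is the separation distance to the power $2\nu$ \cite{NarcowichWard,Ball,Schaback}. For random points this is $h^{4\nu}$, which is the right order if $\nu=\frac12$. For half-integers $\nu\geq\frac32$ and $n\geq2$, we find that the order is $h^{2\nu+2}$. To the best of our knowledge, this exponent and the limit laws are new even for Mat\'ern kernels.

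Several ingredients have precedents. The Sobolev description of neural kernels is developed in \cite{Bach,BiettiBach,Holzmuller}, and their singularity on the diagonal is analyzed in \cite{Velikanov}. Localized Lagrange functions are used for Vandermonde matrices with clustered nodes in \cite{LiLiao,KunisNagel}, and kernel matrices of finitely many coalescing points are studied in \cite{Barthelme}. Poisson limits for short distances go back to \cite{SilvermanBrown}. That optimal prediction depends mainly on nearby observations is the screening effect of spatial statistics \cite{Stein}, and we prove the version needed here. The final reduction to a few large blocks parallels the treatment of heavy-tailed random matrices \cite{Soshnikov}.

Section \ref{S:DNTK} introduces the kernel and the Gram matrix, Section \ref{S:main} states the results, and Section \ref{S:proof} contains the proofs. Throughout, $C$ denotes constants independent of the samples and their sizes, and eigenvalues are listed in increasing order, so that $\lambda_1=\lambda_{\min}$.

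\section{The DNTK and the infinite Gram matrix}\label{S:DNTK}

\subsection{Differential neural tangent kernel}
Let $\sigma(t)=t_+^s$ with an integer $s\geq1$. Consider the network with $L\geq2$ layers, widths $d_l$ and bias weight $\gamma>0$,
\[
f^{(1)}(x)=W^{(1)}x+\gamma b^{(1)},\qquad f^{(l+1)}(x)=d_l^{-1/2}W^{(l+1)}\sigma(f^{(l)}(x))+\gamma b^{(l+1)},
\]
with independent standard Gaussian parameters and scalar output $f=f^{(L)}$. Its infinite-width NTK is $\Theta=\Theta_L$, where $\Sigma_1(x,y)=\Theta_1(x,y)=x^\top y+\gamma^2$ and
\begin{equation}\label{E:rec}
\begin{gathered}
\Sigma_{l+1}(x,y)=\E[\sigma(g_l(x))\sigma(g_l(y))]+\gamma^2,\qquad \dot\Sigma_{l+1}(x,y)=\E[\sigma'(g_l(x))\sigma'(g_l(y))],\\
\Theta_{l+1}=\Sigma_{l+1}+\dot\Sigma_{l+1}\Theta_l.
\end{gathered}
\end{equation}
Here $g_l$ is a centered Gaussian process with covariance $\Sigma_l$. For points $x,y$ marked by differential operators $\AA,\AA'$ of order at most $s-1$, the infinite DNTK is $\AA_x\AA'_y\Theta(x,y)$; see \cite{Gan,JinWuSym}.

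Put $\tau=s+\frac{d-1}2$. By Lemma \ref{L:kernel} below, the leading nonsmooth term of $\Theta(x,x+z)$ as $z\to0$ is
\begin{equation}\label{E:sing}
(-1)^s\sum_{l=1}^{L-1}Q_l(x;z)^{s-\frac12},
\end{equation}
where each $Q_l(x;\cdot)$ is a positive definite quadratic form. We denote the Fourier transform of \eqref{E:sing} in $z$ by $\Lambda(x,\xi)$, for $\xi\neq0$. It is positive and homogeneous of degree $-2\tau$ in $\xi$. The network enters the limit law only through $\Lambda$.

\subsection{Gram matrix with random sampling points}
We consider the problem
\begin{equation}\label{E:PDE}
\LL u=\phi_1\ \text{ in }\Omega,\qquad \BB u=\phi_2\ \text{ on }\partial\Omega.
\end{equation}
To treat both equations at once, write $(M_1,\AA_1)=(\Omega,\LL)$ and $(M_2,\AA_2)=(\partial\Omega,\BB)$. Let $n_i$ be the dimension of $M_i$ and $k_i$ the order of $\AA_i$.

\begin{assumption}\label{A:main}
Let $d\geq2$ and $s\geq3$, and let $\Omega\subset\R^d$ be a bounded domain with smooth boundary.
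\begin{itemize}
\item[(i)] $\LL$ is a uniformly elliptic operator of order two. Either $\BB$ is the identity, or $\BB=\beta\cdot\nabla+\beta_0$ with $\beta$ nowhere tangent to $\partial\Omega$. All coefficients are real and smooth up to the boundary, and \eqref{E:PDE} has a smooth solution for all smooth data.
\item[(ii)] The samples $X_1,X_2$ are independent. The sample $X_i$ consists of $N_i$ independent points of $M_i$, whose density $\rho_i$ is continuous and positive on $\overline{M_i}$.
\item[(iii)] $N_1,N_2\to\infty$, and the spacings $h_i=N_i^{-1/n_i}$ satisfy $h_2/h_1\to\kappa\in[0,\infty]$.
\end{itemize}
\end{assumption}

The convergence of $h_2/h_1$ can always be arranged by passing to a subsequence. Given weights $\alpha_1,\alpha_2>0$, which may depend on $N_1$ and $N_2$, the PINN loss is $\frac12\sum_i\alpha_i^2\sum_{z\in X_i}(\AA_if(z)-\phi_i(z))^2$. Its infinite Gram matrix $G$ has the entries
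\[
G_{zz'}=\alpha_i\alpha_j\,(\AA_i)_x(\AA_j)_y\Theta(z,z'),\qquad z\in X_i,\ z'\in X_j.
\]
In the kernel regime, gradient flow multiplies the weighted residual by $e^{-tG}$. The choice $\alpha_1=\alpha_2=1$ gives the DNTK matrix, which we denote by $\Theta(X)$. The usual loss has $\alpha_1^2=1/N_1$ and $\alpha_2^2=\zeta^2/N_2$ with a fixed $\zeta>0$.

\section{The limit law of the smallest eigenvalues}\label{S:main}

We first explain the scaling informally. Let $p_i=s-1-k_i$. The matrix $\Theta(X)$ is the covariance matrix of Gaussian observations which have smoothness $p_i+\frac12$ on $M_i$. If $p_i\geq1$, the difference of two observations at a distance $r\ll h_i$ is about $r$ times a derivative. The surrounding observations predict this derivative with an error of order $h_i^{p_i-1/2}$. The pair therefore creates an eigenvalue of order $r^2h_i^{2p_i-1}$, and the smallest $r$ is of order $h_i^2$. On a curve, $p_i+1$ points determine a divided difference of order $p_i$. Then $r/h_i$ is replaced by a product of $p_i$ rescaled distances, and the many ways in which a product can be small produce logarithms.

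Accordingly, let $q_i=p_i$ if $n_i=1$ and $p_i\geq2$, and let $q_i=1$ otherwise. Define
\begin{equation}\label{E:scales}
b_i=\min\{2,2p_i+1\},\qquad \varepsilon_i=h_i(\log N_i)^{1-q_i},\qquad \ell_i=h_i^{2p_i+1}\varepsilon_i^{b_i},\qquad m_i=n_i/b_i.
\end{equation}
With $k=k_2\in\{0,1\}$, the scales $\ell_i$ and the shape parameters $m_i$ are as follows.
\[
\renewcommand{\arraystretch}{1.35}
\begin{array}{l|l|l}
 & \ell_i & m_i\\ \hline
\text{interior, } s=3 & N_1^{-2/d} & d\\
\text{interior, } s\geq4 & N_1^{-(2s-3)/d} & d/2\\
\text{boundary, } d\geq3 & N_2^{-(2s-2k+1)/(d-1)} & (d-1)/2\\
\text{boundary, } d=2 & N_2^{-(2s-2k+1)}(\log N_2)^{-2(s-k-2)} & 1/2
\end{array}
\]

The constants in the limit law come from a minimization problem in the whole space. For $j\geq1$, let $\DD^j$ be the space of functions on $\R^d$ whose derivatives of order $j$ belong to the homogeneous Sobolev space $\dot H^{(d-1)/2}(\R^d)\subset L^{2d}(\R^d)$. By Morrey's inequality, $\DD^j\subset C^{j-1,1/2}_{\rm loc}$. On $\DD^s$ we use the seminorm
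\[
|u|_x^2=(2\pi)^{-d}\int_{\R^d\setminus\{0\}}\frac{|\hat u(\xi)|^2}{\Lambda(x,\xi)}\,\d\xi,
\]
which vanishes exactly on the polynomials of degree at most $s-1$. Let $\AA_{j,x}$ be the principal part of $\AA_j$ with its coefficients frozen at $x$.

\begin{definition}\label{D:E}
The \emph{environment} at $x$ is the following pair of independent random sets $(Z_1,Z_2)$.
\begin{itemize}
\item[(i)] If $x\in\Omega$, then $Z_1$ is a Poisson process of intensity $\rho_1(x)$ in $\R^d$, and $Z_2=\varnothing$.
\item[(ii)] If $x\in\partial\Omega$, then $Z_2$ is a Poisson process of intensity $\rho_2(x)$ in the tangent space at $x$, and $Z_1$ is a Poisson process of intensity $\kappa^d\rho_1(x)$ in the inner half-space. For $\kappa=\infty$, $Z_1$ is the whole closed half-space.
\end{itemize}
Let $S_x$ be the unit sphere of the tangent space of $M_i$ at $x$. For $e\in S_x$ and $p_i\geq1$, set
\[
E_i(x,e)=\inf\big\{|u|_x^2:\ u\in\DD^s,\ \ \AA_{j,x}u=0\text{ on }Z_j\ (j=1,2),\ \ \AA_{i,x}u(te)=t^{q_i}+o(t^{q_i})\text{ as }t\to0\big\}.
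\]
For $p_i=0$, the constraints are replaced by the single condition $\AA_{i,x}u(e)-\AA_{i,x}u(0)=1$.
\end{definition}

With $\d e$ the surface measure on $S_x$ (the counting measure if $n_i=1$), put
\begin{equation}\label{E:c}
c_i=\frac{2^{q_i-2}}{n_i\,q_i!\,(q_i-1)!}\int_{M_i}\rho_i(x)^{q_i+1}\int_{S_x}\E\big[(2E_i(x,e))^{m_i}\big]\,\d e\,\d x.
\end{equation}

\begin{theorem}[Limit law of the smallest eigenvalues]\label{T:main}
Under Assumption \ref{A:main}, we have $0<c_1,c_2<\infty$, and the following statements hold for arbitrary weights $\alpha_1,\alpha_2$.
\begin{itemize}
\item[{\rm(i)}] Uniformly in $t>0$,
\[
\PP(\lambda_{\min}(G)>t)=\exp\Big(-c_1\Big(\frac{t}{\alpha_1^2\ell_1}\Big)^{m_1}-c_2\Big(\frac{t}{\alpha_2^2\ell_2}\Big)^{m_2}\Big)+o(1).
\]
In particular, $\lambda_{\min}(G)$ has the exact order $\ell_*=\min\{\alpha_1^2\ell_1,\alpha_2^2\ell_2\}$ in probability.
\item[{\rm(ii)}] Suppose that $\ell_*/(\alpha_i^2\ell_i)\to\theta_i$ for $i=1,2$. For each fixed $j$, the vector $\ell_*^{-1}(\lambda_1(G),\ldots,\lambda_j(G))$ converges in distribution to the first $j$ points of the Poisson process on $(0,\infty)$ whose expected number of points in $(0,t]$ is $c_1(\theta_1t)^{m_1}+c_2(\theta_2t)^{m_2}$.
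\item[{\rm(iii)}] For each fixed $j$, a unit eigenvector for $\lambda_j(G)$ is within $o(1)$, in probability, of a vector $(\mathbf e_z-\mathbf e_{z'})/\sqrt2$. Here $\mathbf e_z,\mathbf e_{z'}$ are the coordinate vectors of two mutual nearest neighbors in the same sample.
\end{itemize}
\end{theorem}

\begin{corollary}[Limit law of the condition number]\label{C:cond}
In addition, let $\alpha_1^2=1/N_1$, $\alpha_2^2=\zeta^2/N_2$ and $\kappa<\infty$. Then $\lambda_{\max}(G)$ converges in probability to a constant $\lambda^*>0$, and
\[
\PP\Big(\frac{\lambda_{\max}(G)}{\lambda_{\min}(G)}\leq\frac{N_2}{\zeta^2\ell_2}\,t\Big)\to\exp\big(-c_2(\lambda^*/t)^{(d-1)/2}\big),\qquad t>0.
\]
\end{corollary}

\begin{remark}
The condition $\kappa<\infty$ covers both $N_1\asymp N_2$ and comparable spacings. In this range the slowest modes of training lie on the boundary, and the limit law of the condition number has infinite mean for $d=2,3$. If the boundary points are instead separated by a multiple of $h_2$, then Lemma \ref{L:Lagrange} gives a lower bound with $\ell_2$ replaced by $h_2^{2p_2+1}$. For $d\geq3$, random sampling loses against this bound exactly the factor $N_2^{-2/(d-1)}$, whatever the activation order, the depth and the equation.
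\end{remark}

\begin{theorem}[Kernel matrices without operators]\label{T:reg}
Let $d,s\geq1$, and let $K$ be the NTK $\Theta$ or a Mat\'ern kernel of order $s-\frac12$. Let $X_1$ consist of $N$ independent points in a bounded smooth domain $\Omega\subset\R^d$, with a density that is continuous and positive on $\overline\Omega$. Define $\ell_1,m_1,c_1$ by \eqref{E:scales} and \eqref{E:c}, with $\AA_1$ the identity and $\Lambda$ the principal symbol of $K$. Then Theorem \ref{T:main} holds for the matrix $[K(z,z')]_{z,z'\in X_1}$, with $\alpha_1=1$ and without the boundary terms. In particular, $\PP(\lambda_{\min}>t\ell_1)\to\exp(-c_1t^{m_1})$, where
\[
(\ell_1,m_1)=\begin{cases}(N^{-2/d},\ d),& s=1,\\ (N^{-(2s+1)/d},\ d/2),& s\geq2,\ d\geq2,\\ (N^{-(2s+1)}(\log N)^{-2(s-2)},\ 1/2),& s\geq2,\ d=1.\end{cases}
\]
\end{theorem}

\begin{remark}
As in \cite{JinWu}, the results concern the infinite-width matrix. They do not cover the bias-free networks of that work, which represent only homogeneous functions and for which \eqref{E:solve} below fails. We do not claim a rate of convergence.
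\end{remark}

\section{The proofs of Theorems \ref{T:main} and \ref{T:reg}}\label{S:proof}

We study the large eigenvalues of the inverse matrix. After some preliminaries, we show that only finitely many clusters of points contribute to them. We then find the limit distribution of these clusters and compute the contribution of each one. The index of the sequence of samples is suppressed.

\subsection{Preliminaries on the kernel}
Fix an open ball $\OO\supset\overline\Omega$. Let $\HH$ be the reproducing kernel Hilbert space of $\Theta$ on $\OO$, with norm $\|\cdot\|$.

\begin{lemma}\label{L:kernel}
Let $d,s\geq1$. Then $\Theta$ has the leading singularity \eqref{E:sing}, and it is the kernel of a classical pseudodifferential operator of order $-2\tau$ with principal symbol $\Lambda>0$. Moreover, $\HH=H^\tau(\OO)$ with equivalent norms.
\end{lemma}

\begin{proof}
Let $K_j(\varrho)=\E[Y_+^j(Y')_+^j]$ for standard Gaussians $Y,Y'$ with correlation $\varrho$. Then $K_0=\frac12-\frac1{2\pi}\arccos\varrho$ and $K_j'=j^2K_{j-1}$. Integration gives
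\begin{equation}\label{E:arccos}
K_j(\varrho)=P_j(\varrho)+(-1)^{j+1}(1-\varrho)^{j+\frac12}B_j(\varrho),
\end{equation}
with a polynomial $P_j$ and a function $B_j$ that is analytic for $|1-\varrho|<2$ and has $B_j(1)>0$. Let $v_l(x)=\Sigma_l(x,x)^{1/2}$, which is smooth and positive, and let $\varrho_l$ be the correlation function of $g_l$. By homogeneity,
\[
\Sigma_{l+1}=(v_l(x)v_l(y))^sK_s(\varrho_l)+\gamma^2,\qquad \dot\Sigma_{l+1}=s^2(v_l(x)v_l(y))^{s-1}K_{s-1}(\varrho_l).
\]

Write $y=x+r\omega$ with $|\omega|=1$. Let $\mathcal S_j$ be the algebra of functions $F_0(x,y)+r^jF_1(x,r,\omega)$, where $F_0$ is smooth and $F_1$ is smooth up to $r=0$. We claim that $\Sigma_l\in\mathcal S_{2s+1}$, that $\varrho_l>-1$, and that $1-\varrho_l\geq cr^2$ on compact sets. This is clear for $l=1$. If it holds for $l$, then $(1-\varrho_l)/r^2$ is a smooth positive function of $(x,r,\omega)$, which at $r=0$ is a quadratic form in $\omega$. Hence $\Sigma_{l+1}\in\mathcal S_{2s+1}$ by \eqref{E:arccos}. Define $\psi_x\in(0,\frac\pi2)$ by $\sin\psi_x=\gamma/v_{l+1}(x)$. Then
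\[
\varrho_{l+1}=\cos\psi_x\cos\psi_y\,\frac{K_s(\varrho_l)}{K_s(1)}+\sin\psi_x\sin\psi_y>0,\qquad
1-\varrho_{l+1}\geq\cos\psi_x\cos\psi_y\Big(1-\frac{K_s(\varrho_l)}{K_s(1)}\Big).
\]
Since $K_s$ is strictly increasing and $K_s'(1)>0$, the claim follows.

By \eqref{E:arccos}, $\dot\Sigma_{l+1}\in\mathcal S_{2s-1}$, and its leading nonsmooth term is $(-1)^s$ times a positive definite quadratic form to the power $s-\frac12$. The diagonal values of all kernels in \eqref{E:rec} are positive. Thus $\Theta\in\mathcal S_{2s-1}$, with leading term \eqref{E:sing}. Taylor expansion in $r$ expands $\Theta$, up to a smooth function, in homogeneous terms of degrees $2s-1,2s,\ldots$. A kernel with such an expansion defines a classical pseudodifferential operator, whose principal symbol is the Fourier transform of the leading term \cite[Chapter 7, \S2]{Taylor}. The transform of $(-1)^s|z|^{2s-1}$ is a positive multiple of $|\xi|^{-2\tau}$, so $\Lambda>0$.

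An operator of order $-2\tau$ satisfies $\langle\mu,\Theta\mu\rangle\leq C\|\mu\|_{H^{-\tau}}^2$ for $\mu\in C_c^\infty(\OO)$, which gives $\HH\subset H^\tau(\OO)$. For the converse, note that $\dot\Sigma_{l+1}$ dominates the rank-one kernel generated by the smooth positive function $\E\sigma'(g_l(x))$. By \eqref{E:rec} and the Schur product theorem, $\Theta$ dominates $v(x)v(y)\dot\Sigma_2(x,y)$ for some smooth $v>0$. With $\tilde x=(x,\gamma)$, the space of $\dot\Sigma_2$ consists of the functions $\int_{\mathbb S^d}\psi(\omega)(\omega^\top\tilde x)_+^{s-1}\d\omega$ with $\psi\in L^2(\mathbb S^d)$. The Funk--Hecke coefficients of $t_+^{s-1}$ on $\mathbb S^d$ have modulus comparable to $(1+j)^{-\tau}$ in all degrees $j\equiv s\pmod2$; see \cite[Appendix D.2]{Bach} or \cite[Lemma 2]{JinWu}. So this space contains $|\tilde x|^{s-1}F(\tilde x/|\tilde x|)$ for every $F\in H^\tau(\mathbb S^d)$ of parity $(-1)^s$. The image of $\overline\OO$ is a compact subset of an open hemisphere, so the parity imposes no restriction. Hence $H^\tau(\OO)\subset\HH$.
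\end{proof}

Extend the coefficients of $\AA_1,\AA_2$ smoothly to $\R^d$. By elliptic theory \cite[Chapter 2]{LionsMagenes}, the map $(\LL,\BB)$ from $H^\tau(\Omega)$ to $H^{\tau-2}(\Omega)\times H^{\tau-k_2-1/2}(\partial\Omega)$ has closed range. It is therefore onto, by Assumption \ref{A:main}(i). With the trace and extension theorems, we obtain for all $f_i\in H^{\tau-k_i}(\R^d)$ a function $U\in\HH$ such that
\begin{equation}\label{E:solve}
\AA_iU=f_i\ \text{ on }M_i\ (i=1,2),\qquad \|U\|\leq C\sum_i\|f_i\|_{H^{\tau-k_i}(\R^d)}.
\end{equation}
Note that $\tau-k_i=p_i+\frac{d+1}2$. For a vector $v$ indexed by $X_1\cup X_2$, let $Jv$ be the element $U\in\HH$ of least norm with $\AA_iU(z)=v_z$ for all $z\in X_i$ and $i=1,2$. Since $\Theta(X)$ is the Gram matrix of these linearly independent functionals,
\begin{equation}\label{E:inverse}
\Theta(X)^{-1}=J^*J.
\end{equation}

The next two lemmas describe the norm of $\HH$ at small scales. Fix $\chi\in C_c^\infty(B(0,1))$ equal to one near the origin, and let $\chi_R=\chi(\cdot/R)$. For $u\in\DD^j$, write $[u]_j=\|\nabla^ju\|_{\dot H^{(d-1)/2}}$. The seminorms $[\cdot]_s$ and $|\cdot|_x$ are equivalent.

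\begin{lemma}\label{L:cutoff}
If $j\geq1$ and $u\in\DD^j$, then $[\chi_Ru-u]_j\to0$ as $R\to\infty$.
\end{lemma}

\begin{proof}
We have $[u(\cdot/R)]_j=R^{1/2-j}[u]_j$. Hence $[\chi_RP]_j=O(R^{-1/2})$ for polynomials $P$ of degree below $j$. We may thus assume that the Taylor polynomial $Tu$ of degree $j-1$ at the origin vanishes. Morrey's inequality then gives $\|u\|_{H^{j+(d-1)/2}(B(0,1))}\leq C[u]_j$. By scaling, $[\chi_Ru]_j\leq C[u]_j$ uniformly in $R$. The functions $\varphi-T\varphi$ with $\varphi\in C_c^\infty$ are dense among such $u$, and the assertion holds for them by the first observation.
\end{proof}

\begin{lemma}\label{L:blowup}
Let $z\to x\in\OO$ and $\delta\to0$, and put $SU(y)=\delta^{1/2-s}U(z+\delta y)$.
\begin{itemize}
\item[{\rm(i)}] Let $U$ be a bounded sequence in $\HH$, with Taylor polynomials $T$ of degree $s-1$ at $z$. Along a subsequence, $S(U-T)\to u$ in $C^{s-1}_{\rm loc}$, where $u\in\DD^s$ and $|u|_x\leq\liminf\|U\|$.
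\item[{\rm(ii)}] If $u\in\DD^s$ has compact support, then $\|S^{-1}u\|\to|u|_x$. For every $\epsilon>0$, there are $\mu\in C_c^\infty(\OO)$, with supports shrinking to $x$, such that $\limsup\|S^{-1}u-\Theta\mu\|\leq\epsilon$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix an integer $I>\tau+1$. Let $\varphi=\Delta^I\psi$ with $\psi\in C_c^\infty(\R^d)$; such functions are dense in $\dot H^{-\tau}$. Put $\mu=\delta^{1/2-s-d}\varphi((\cdot-z)/\delta)$, so that $\int\mu U=\int\varphi\,SU$. Taking Fourier transforms shows that $\mu$ is bounded in $H^{-\tau}$, that $\mu\to0$ in $H^{-\tau-1}$, and that $(y_l-x_l)\mu\to0$ in $H^{-\tau}$ for each coordinate $y_l$.

Let $\Lambda_x$ be the Fourier multiplier with symbol $\Lambda(x,\cdot)$, and let $\tilde\Lambda_x$ be the same multiplier smoothly cut off near $\xi=0$. Since $\Lambda(x,\cdot)\hat\mu\to0$ uniformly, $(\Lambda_x-\tilde\Lambda_x)\mu\to0$ in $H^\tau$. The principal symbol of $\Theta-\tilde\Lambda_x$ vanishes at $x$. On $\OO$ this operator therefore equals $R_0+\sum_lR_l\circ(y_l-x_l)$, with $R_0$ of order $-2\tau-1$ and $R_l$ of order $-2\tau$. It follows that
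\begin{equation}\label{E:freeze}
\|\Theta\mu-\Lambda_x\mu\|_{H^\tau(\OO)}\to0,\qquad \|\Theta\mu\|^2=\langle\mu,\Theta\mu\rangle\to(2\pi)^{-d}\int\Lambda(x,\xi)|\hat\varphi|^2\,\d\xi=|\Lambda_x\varphi|_x^2.
\end{equation}

For (i), extend $U$ boundedly to $H^\tau(\R^d)$. Then $[S(U-T)]_s$ is bounded, and Morrey's inequality gives a subsequential limit $u\in\DD^s$. Since $\varphi$ annihilates $ST$,
\[
\Big|\int\varphi u\Big|=\lim|\langle\Theta\mu,U\rangle_\HH|\leq|\Lambda_x\varphi|_x\liminf\|U\|.
\]
The bound on $|u|_x$ follows by duality. For (ii), a change of variables gives
\[
\|S^{-1}u-\Lambda_x\mu\|_{H^\tau(\R^d)}^2=(2\pi)^{-d}\int(\delta^2+|\xi|^2)^\tau|\hat u-\Lambda(x,\xi)\hat\varphi|^2\,\d\xi.
\]
Thus $\limsup\|S^{-1}u-\Theta\mu\|\leq C|u-\Lambda_x\varphi|_x$, which is arbitrarily small for a suitable $\varphi$. Both assertions now follow from \eqref{E:freeze}.
\end{proof}

\subsection{Reduction to clusters}
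We begin with a deterministic estimate that uses several neighbors of each point. Let $Y\subset\R^d$ be finite, let $p\geq0$ be an integer, and let $0<h\leq1$. For $z\in Y$, list the other points as $z_1,z_2,\ldots$ by increasing distance from $z$. Put $r_j=\min\{1,|z_j-z|/h\}$, with $r_j=1$ if $z_j$ does not exist. Let $\vartheta$ be the sine of the angle between $z_1-z$ and $z_2-z$ if $r_2<1$, and let $\vartheta=1$ otherwise. Define
\begin{equation}\label{E:w}
w(z)=r_1\cdots r_p\,r_{p+1}^{1/2}\cdot\max\{1,\vartheta r_{p+1}/r_2\},
\end{equation}
where the last factor is omitted if $p\leq1$.

\begin{lemma}\label{L:Lagrange}
For every $v\in\R^Y$, there is $F\in C_c^\infty(\R^d)$ with $F|_Y=v$ and
\[
\|F\|_{H^{p+(d+1)/2}(\R^d)}^2\leq C(p,d)\,h^{-2p-1}\sum_{z\in Y}v_z^2/w(z)^2.
\]
\end{lemma}

\begin{proof}
Let $R_z=hr_{p+1}$. The open ball $B(z,R_z)$ contains no points of $Y$ except $z$ and some of $z_1,\ldots,z_p$. For $j\leq p$ with $r_j<1$, let $l_j$ be the affine function with $l_j(z)=1$, $l_j(z_j)=0$ and $|\nabla l_j|=1/(hr_j)$. The function $\psi_z=\chi((\cdot-z)/R_z)\prod_jl_j$ equals one at $z$ and vanishes on the rest of $Y$. In the variable $(y-z)/R_z$, the coefficients of $l_j$ are at most $r_{p+1}/r_j$. Hence
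\[
\|\psi_z\|_{H^{p+(d+1)/2}}\leq CR_z^{-p-1/2}\prod_{j\leq p}\frac{r_{p+1}}{r_j}=\frac{Ch^{-p-1/2}}{r_1\cdots r_p\,r_{p+1}^{1/2}}.
\]
Suppose that $p\geq2$ and $\vartheta r_{p+1}>r_2$. The line through $z_1$ and $z_2$ is at a distance at least $hr_1\vartheta/2$ from $z$. We then replace $l_1l_2$ by a single affine function that vanishes on this line, equals one at $z$, and has gradient at most $2/(hr_1\vartheta)$. In all cases, the norm of $\psi_z$ is at most $Ch^{-p-1/2}/w(z)$.

The balls $B(z,R_z)$ have bounded overlap, by the cone argument of Stone \cite{Stone}. Indeed, cover $\R^d$ by $C(d)$ cones with a given vertex $y$, each of angular diameter at most $\pi/3$. Suppose that one cone contains $p+2$ centers whose balls contain $y$. The center $z$ farthest from $y$ then has the other $p+1$ centers within the distance $|z-y|<R_z$, which is impossible. Now take $F=\sum_zv_z\psi_z$. In the integrals defining the Sobolev--Slobodeckij norm of $F$, boundedly many terms are nonzero at each point or pair of points. The Cauchy--Schwarz inequality completes the proof.
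\end{proof}

For the rest of this subsection, we fix one of the samples and drop the index $i$. We use \eqref{E:w} with its parameters $p$ and $h$, and put $\eta=1/\log N$.

\begin{definition}
Let $A>0$. An \emph{$A$-cluster} is a tuple $(z_0,\ldots,z_q)$ of distinct sample points, with $z_0$ drawn before $z_1$, such that the numbers $t_j=|z_j-z_0|/h$ satisfy
\[
t_j\leq\eta t_{j+1}\ \ (1\leq j<q),\qquad t_q\leq\eta,\qquad a:=t_1\cdots t_q/\varepsilon\leq A.
\]
\end{definition}

We need two volume estimates. Under the uniform measure on $(0,1)^q$, the variables $\log(1/t_j)$ are independent standard exponentials. Their sum $\Sigma$ has a gamma distribution, so
\begin{equation}\label{E:vol}
|\{t\in(0,1)^q:t_1\cdots t_q\leq u\}|=u\sum_{j=0}^{q-1}\frac{\log^j(1/u)}{j!},\qquad 0<u\leq1.
\end{equation}
Given $\Sigma$, these variables are uniform on a simplex. The conditional probability that one of them, or the modulus of a difference of two of them, is below $\log(4/\eta)$ is at most $C\log(4/\eta)/\Sigma$. Call $t$ \emph{non-nested} if the increasing rearrangement of $(t_1,\ldots,t_q,1)$ has two consecutive terms with ratio above $\eta/4$. For $q\geq2$ and $u\geq N^{-2}$, we obtain
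\begin{equation}\label{E:vol2}
|\{t\in(0,1)^q\text{ non-nested}:\ t_1\cdots t_q\leq u\}|\leq Cu(\log N)^{q-2}\log\log N.
\end{equation}

\begin{lemma}\label{L:tail}
For every $T\geq1$,
\[
\lim_{A\to\infty}\limsup_{N\to\infty}\PP\big(w(z)\leq T\varepsilon^{b/2}\text{ for some sample point $z$ lying in no $A$-cluster}\big)=0.
\]
\end{lemma}

\begin{proof}
\emph{The case $q=1$.} For large $N$, a point lying in no $A$-cluster has $r_1>A\varepsilon$. This settles $p=0$, where $w=r_1^{1/2}$ and $b=1$. For $p\geq1$, put $\lambda=1-\frac1{8p}$. We claim that
\begin{equation}\label{E:wlow}
w\geq r_1\vartheta^{1/4}\prod_{j=2}^{p+1}r_j^\lambda,
\end{equation}
where $\vartheta$ is omitted if $p=1$. That case is clear. If $p\geq2$, then $n\geq2$, and $\max\{r_2,\vartheta r_{p+1}\}\geq r_2^{3/4}(\vartheta r_{p+1})^{1/4}$. Using $r_j\geq r_j^\lambda r_2^{1-\lambda}$ for $3\leq j\leq p$ gives \eqref{E:wlow}.

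Choose $n'>n$ with $\lambda n'<n$, and also $n'/4<n-1$ if $p\geq2$. We bound $w^{-n'}$ by one plus the sum, over all ordered tuples of at most $p+1$ sample points within distance $h$ of $z$, of the corresponding power of the right side of \eqref{E:wlow}. Since $Nh^n=1$, summing over the index of a neighbor and integrating over its position amounts, up to a constant, to integrating over the unit ball of $\R^n$. The singularities $r_j^{-\lambda n'}$ and $\vartheta^{-n'/4}r_2^{-\lambda n'}$ are integrable there, uniformly in $z_1$. On the boundary, this follows by projecting onto the tangent plane at $z$, which changes lengths by a bounded factor and increases $\vartheta$ by at most a bounded factor. Therefore
\[
\E\big[w^{-n'}\mathbf 1_{r_1>A\varepsilon}\big]\leq C+C\int_{A\varepsilon}^1r^{n-1-n'}\,\d r\leq C(A\varepsilon)^{n-n'}.
\]
By Markov's inequality and $N\varepsilon^n=1$, the expected number of points in question is at most $CT^{n'}A^{n-n'}$.

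\emph{The case $n=1$, $q=p\geq2$.} Here $N\varepsilon=(\log N)^{1-p}$, and $w\leq T\varepsilon$ implies $r_1\cdots r_p\leq T\varepsilon r_{p+1}^{-1/2}$. We again sum over tuples of neighbors, and count three kinds of points with this property.
\begin{itemize}
\item[(a)] Points with $r_p=1$. By \eqref{E:vol} in dimensions below $p$, their expected number is $O(1/\log N)$.
\item[(b)] Points with $r_p<1$ for which $(r_1,\ldots,r_p)$ is non-nested. By \eqref{E:vol2} and the integrability of $r_{p+1}^{-1/2}$, their expected number is $O(\log\log N/\log N)$.
\item[(c)] Points with $r_1\cdots r_p>A\varepsilon/2$. They have $r_{p+1}\leq(2T/A)^2$. For $A>2T$, \eqref{E:vol} bounds their expected number by $CT\int_0^{(2T/A)^2}r^{-1/2}\,\d r\leq CT^2/A$.
\end{itemize}
For any remaining point $z$ and large $N$, one of $(z,z_1,z_2,\ldots,z_p)$ and $(z_1,z,z_2,\ldots,z_p)$ is an $A$-cluster. Indeed, changing the base point from $z$ to $z_1$ changes each distance by a factor between $1-\eta/4$ and $1+\eta/4$.
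\end{proof}

\subsection{Poisson limit of the clusters}
The \emph{mark} of a cluster in $X_i$ consists of $z_0$, the number $a$, the direction $(z_1-z_0)/|z_1-z_0|$, and the two sets $(X_j\setminus\{z_0,\ldots,z_q\}-z_0)/h_i$, $j=1,2$. These sets are regarded as counting measures with the vague topology. The one exception is the interior sample seen from a boundary cluster when $\kappa=\infty$, which is regarded as a closed set with the Fell topology.

\begin{lemma}\label{L:Poisson}
Fix $A$. With probability tending to one, the $A$-clusters are disjoint. Their marks $(x,a,e,Z_1,Z_2)$ converge in distribution to two independent finite Poisson processes, one for each sample. For the $i$-th process, $(x,a,e)$ has the intensity
\begin{equation}\label{E:intensity}
\frac{2^{q_i-2}}{q_i!\,(q_i-1)!}\,\rho_i(x)^{q_i+1}a^{n_i-1}\,\d x\,\d a\,\d e,\qquad x\in M_i,\ 0<a\leq A,\ e\in S_x,
\end{equation}
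and, given $(x,a,e)$, the pair $(Z_1,Z_2)$ is the environment of Definition \ref{D:E}.
\end{lemma}

\begin{proof}
There are asymptotically $N^{q+1}/2$ admissible tuples of indices. Let $q=1$. Given $z_0=x$, the tangential part of $(z_1-z_0)/h^2$ has the density $N^{-2}(\rho(x)+o(1))$ on bounded sets. This gives \eqref{E:intensity} as the limit of the mean measure. Let $q\geq2$. Then $(t_1,\ldots,t_q)$ has the density $(2\rho(x)/N)^q(1+o(1))$ on $(0,\eta)^q$, and the two values of $e$ are asymptotically equally likely. By \eqref{E:vol} and \eqref{E:vol2}, the region defining an $a$-cluster has the volume $(1+o(1))\,a/(Nq!(q-1)!)$. This gives \eqref{E:intensity} again.

Call a cluster isolated if no further point of its sample is within $3\eta h$ of $z_0$. The expected number of clusters that are not isolated is $O(\eta^n)$. Two isolated clusters that meet consist of the same points, and the nesting then forces the same order. So distinct isolated clusters are disjoint.

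Now condition on the positions of $r$ disjoint clusters, whose base points converge to distinct points of $\Omega$ or $\partial\Omega$ according to their type. The remaining sample points are still independent. By the Poisson limit of the multinomial distribution, the $r$ rescaled configurations converge to independent environments. For $\kappa=\infty$, we use instead that every fixed ball in the half-space contains a rescaled interior point with probability tending to one. Hence the $r$-th factorial moment measure of the marks of the isolated clusters converges weakly to the $r$-th power of the limiting intensity. The method of moments completes the proof.
\end{proof}

Almost surely, the limiting base points are distinct and every limiting mark is \emph{regular}, in the following sense. We have $x\in M_i$ and $a>0$. Each discrete $Z_j$ consists of simple points different from the origin. If $Z_j\neq\varnothing$, then a polynomial that vanishes on $Z_j$ vanishes on $\R^d$ (for $j=1$) or on the tangent space (for $j=2$).

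\subsection{The contribution of a cluster}
The next lemma is deterministic. We write $E$ for the infimum of Definition \ref{D:E} at a given mark.

\begin{lemma}\label{L:screen}
Consider a sequence of samples with an $A$-cluster in $X_i$, whose marks converge to a regular mark $(x,a,e,Z_1,Z_2)$. Then $0<E<\infty$. If $v$ takes fixed values $v_0,\ldots,v_q$ on the cluster and vanishes elsewhere, then
\[
\ell_i\|Jv\|^2\to(v_0-v_1)^2a^{-b_i}E.
\]
If $v'$ corresponds in the same way to a cluster in $X_{i'}$ with a different limiting base point, then $\sqrt{\ell_i\ell_{i'}}\,\langle Jv,Jv'\rangle_\HH\to0$.
\end{lemma}

\begin{proof}
We may pass to subsequences freely. If $x\in\partial\Omega$, we flatten the boundary near $x$ by a diffeomorphism that fixes $x$, has derivative the identity at $x$, and is the identity outside a small ball. This preserves the conclusions of Lemma \ref{L:kernel}, the estimate \eqref{E:solve}, the principal symbols at $x$ and the limiting mark. Distances within the cluster change by factors $1+o(1)$. In all cases, the cluster now lies on a line.

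\emph{Step 1: the rescaled constraints.} Let $\delta=h_i$ if $p_i\geq1$, and $\delta=|z_1-z_0|$ if $p_i=0$. Use the map $S$ of Lemma \ref{L:blowup} with center $z_0$. Let $U=\sqrt{\ell_i}\,Jv$ and
\[
F_j(y)=\delta^{-p_j-1/2}(\AA_jU)(z_0+\delta y)=\AA_j^\delta SU(y).
\]
The coefficients of the rescaled operator $\AA_j^\delta$ converge to those of $\AA_{j,x}$ in $C^\infty_{\rm loc}$. The function $F_j$ vanishes at the rescaled points of $X_j$ outside the cluster.

If $p_i\geq1$, then $F_i$ takes the values $\varepsilon_iv_l$ on the cluster. Let $t_0=0,t_1,\ldots,t_q$ now denote the signed rescaled positions on the line. The divided difference of order $q$ is $\varepsilon_i\sum_lv_l/\prod_{l'\neq l}(t_l-t_{l'})$. By the nesting, the terms with $l\geq2$ are $O(\eta)$, and so are all divided differences $F_i[t_0,\ldots,t_l]$ with $l<q$. Along a subsequence, the difference of order $q$ therefore converges to
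\[
c=\pm(v_1-v_0)a^{-b_i/2}.
\]
If $p_i=0$, then the two values of $F_i$ converge to $a^{-1/2}v_0$ and $a^{-1/2}v_1$, whose difference is again $c$. All other points escape to infinity on the scale $\delta$, so in this case we take $Z_1=Z_2=\varnothing$ below.

\emph{Step 2: the lower bound.} Since $0\notin Z_i$ and $a>0$, the ratio $w/\varepsilon_i^{b_i/2}$ is bounded below on the cluster. By Lemma \ref{L:Lagrange} and \eqref{E:solve}, $U$ is bounded in $\HH$. Let $T$ and $u$ be as in Lemma \ref{L:blowup}(i). The coefficients of $T$ are bounded, so Taylor expansion of the smooth function $\AA_jT$ gives
\[
F_j=\AA_{j,x}u+P_j+o(1)\quad\text{in }C^{p_j}_{\rm loc},
\]
with a sequence of polynomials $P_j$ of degree at most $p_j$. If $Z_j\neq\varnothing$, then finitely many of its points determine such a polynomial, and they are limits of zeros of $F_j$. Thus $P_j$ converges (on the tangent space, if $j=2$).

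There is a polynomial $P$ of degree at most $s-1$ for which $\AA_{j,x}P$ equals these limits. Indeed, every hyperplane is noncharacteristic for $\AA_{1,x}$, so the equation for $j=1$ can be solved recursively in powers of the normal variable with any polynomial Cauchy data. These data can be chosen to satisfy the condition for $j=2$, since $\AA_{2,x}$ is the identity or a transversal derivative. The bound on the degree follows from the homogeneity of the two operators.

When $p_i\geq1$, we have $q\leq p_i$, and divided differences of order $l\leq q$ converge to the Taylor coefficients in the direction $e$. Hence $u+P$ satisfies the constraints of Definition \ref{D:E} with the right sides multiplied by $c$. The same holds when $p_i=0$. Taking $v_0\neq v_1$ shows that $E<\infty$, and in general
\[
c^2E\leq|u+P|_x^2=|u|_x^2\leq\liminf\|U\|^2.
\]

The admissible set in Definition \ref{D:E} is a closed affine subspace of $\DD^s$, normed by the seminorm together with the Taylor coefficients of order below $s$ at the origin. Its image modulo the finite-dimensional null space of the seminorm is closed, so the infimum is attained. If $E=0$, the minimizer would be a polynomial. For $p_i\geq1$, this is excluded by the regularity of $Z_i$. For $p_i=0$, it is excluded because $\AA_{i,x}u$ would be constant. So $E>0$.

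\emph{Step 3: the upper bound.} Let $u$ now be $c$ times a minimizer. If $p_i=0$, add a polynomial so that $\AA_{i,x}u(0)=a^{-1/2}v_0$. For large $R$, the functions $\chi_R\AA_{j,x}u$ satisfy the limiting constraints. We correct them so that they satisfy the actual ones.

Choose a ball containing $\overline{B(0,R)}$ whose boundary meets no discrete $Z_j$. For a discrete $Z_j$, the constraints in this ball are finitely many point evaluations and, for $j=i$, the divided differences on the cluster. These functionals converge, on each function of class $C^{p_j}$, to linearly independent limits. Take a dual system for the limits, consisting of smooth functions supported in the ball. Adding to $\chi_R\AA_{j,x}u$ a combination of them with coefficients tending to zero, we obtain a function $\tilde F_j$ with the same values as $F_j$ at all rescaled points of $X_j$. If $Z_1$ is the half-space, then $\tilde F_1=\chi_R\AA_{1,x}u$ needs no correction.

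The differences $\tilde F_j-\AA_j^\delta(\chi_Ru)$ have a fixed compact support. They converge in $H^{\tau-k_j}$ to $\chi_R\AA_{j,x}u-\AA_{j,x}(\chi_Ru)$. Undo the scaling and apply \eqref{E:solve} to these differences. This gives $V'\in\HH$ such that $V=S^{-1}(\chi_Ru)+V'$ has the same data as $U$ at all sample points, and
\[
\limsup\|V'\|\leq C\sum_j\big[\chi_R\AA_{j,x}u-\AA_{j,x}(\chi_Ru)\big]_{s-k_j}.
\]
The right side tends to zero as $R\to\infty$, by Lemma \ref{L:cutoff} applied to $u$ and to $\AA_{j,x}u\in\DD^{s-k_j}$. By Lemma \ref{L:blowup}(ii), $\|S^{-1}(\chi_Ru)\|\to|\chi_Ru|_x$, and this tends to $|u|_x$ as $R\to\infty$. Since $\|U\|\leq\|V\|$, we conclude that $\|U\|^2\to c^2E$.

\emph{Step 4: orthogonality.} Minimality gives $\|V-U\|^2=\|V\|^2-\|U\|^2$. Hence $U$ is approximated, to any prescribed accuracy, by the functions $S^{-1}(\chi_Ru)$, whose supports shrink to $x$. By Lemma \ref{L:blowup}(ii), it is also approximated by functions $\Theta\mu$, where the supports of $\mu$ shrink to $x$. Use the second approximation for one cluster and the first for the other. Since $\langle\Theta\mu,W\rangle_\HH=\int\mu W$ vanishes when the supports are disjoint, the last assertion follows.
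\end{proof}

\subsection{Completion of the proofs}

\begin{proof}[Proof of Theorem \ref{T:main}]
Suppose first that $\ell_*/(\alpha_i^2\ell_i)\to\theta_i$. Let $D$ be the diagonal matrix of the weights, so that $G=D\Theta(X)D$, and put $\JJ=\sqrt{\ell_*}\,JD^{-1}$. By \eqref{E:inverse}, $\JJ^*\JJ=\ell_*G^{-1}$. Let $\Pi_A$ be the coordinate projection onto the points of the $A$-clusters. By \eqref{E:solve}, Lemma \ref{L:Lagrange} and \eqref{E:scales},
\[
\|\JJ(I-\Pi_A)\|^2\leq C\max_i\max_z\varepsilon_i^{b_i}/w(z)^2,
\]
where $z$ ranges over the points of $X_i$ lying in no $A$-cluster. Lemma \ref{L:tail} gives
\begin{equation}\label{E:rest}
\lim_{A\to\infty}\limsup\PP\big(\|\JJ(I-\Pi_A)\|>\epsilon\big)=0\qquad\text{for every }\epsilon>0.
\end{equation}

Fix $A$. By Lemma \ref{L:Poisson} and the extended Skorokhod coupling \cite[Corollary 6.12]{Kallenberg}, the samples can be realized on one probability space so that the marks converge almost surely. By Lemma \ref{L:screen}, $\Pi_A\JJ^*\JJ\Pi_A$ is then within $o(1)$ of a block diagonal matrix with one block of rank one for each cluster. For a cluster in $X_i$, this block has the eigenvector $(\mathbf e_{z_0}-\mathbf e_{z_1})/\sqrt2$ and the eigenvalue $2\theta_iE/a^{b_i}$. By the mapping theorem, the reciprocals of the nonzero eigenvalues form a Poisson process. By \eqref{E:intensity}, its expected number of points in $(0,t]$ is
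\[
\Phi_A(t)=\sum_i\frac{2^{q_i-2}}{n_i\,q_i!\,(q_i-1)!}\int_{M_i}\rho_i^{q_i+1}\int_{S_x}\E\min\big\{A^{n_i},(2\theta_itE_i(x,e))^{m_i}\big\}\,\d e\,\d x.
\]
As $A\to\infty$, $\Phi_A(t)$ increases to $\Phi(t)=\sum_ic_i(\theta_it)^{m_i}$, where terms with $\theta_i=0$ are omitted.

The convergence for fixed $A$ and \eqref{E:rest} show that $\|\JJ\|$ is bounded in probability. Since $\|\JJ\Pi_A\|\leq\|\JJ\|$, there is $t>0$ with $e^{-\Phi_A(t)}\geq\frac12$ for all $A$. Thus $\Phi(t)<\infty$. Choosing the weights so that $\theta_1=\theta_2=1$ gives $c_1,c_2<\infty$. Both constants are positive because $E_i>0$ almost surely.

Corresponding singular values of $\JJ$ and $\JJ\Pi_A$ differ by at most $\|\JJ(I-\Pi_A)\|$. Letting first the sample sizes and then $A$ tend to infinity, we obtain (ii) from \eqref{E:rest}. The limiting process has simple points, so the gaps between the $j+1$ largest eigenvalues of $\JJ^*\JJ$ are bounded below in probability. For large $A$, this matrix is close in norm to the block diagonal matrix above, with high probability. The Davis--Kahan theorem gives (iii). Taking $j=1$ in (ii) gives (i), uniformly in $t$ because the limiting distribution function is continuous. For general weights, every subsequence has a further subsequence along which the limits $\theta_i$ exist. Hence (i) and (iii) hold without this assumption.
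\end{proof}

\begin{proof}[Proof of Corollary \ref{C:cond}]
Let $\varphi_z\in\HH$ represent the functional $U\mapsto\AA_iU(z)$ for $z\in M_i$. These vectors are uniformly bounded. The matrix $G$ has the same nonzero eigenvalues as $\sum_i\alpha_i^2\sum_{z\in X_i}\varphi_z\otimes\varphi_z$. By the law of large numbers, this operator converges in Hilbert--Schmidt norm to its expectation, whose norm we call $\lambda^*$. Moreover, $\alpha_1^2\ell_1\geq h_1^{d+2s-3}$ and $\alpha_2^2\ell_2\leq\zeta^2h_2^{d+2s-2}$ for large samples. Since $h_2=O(h_1)$, we have $\theta_1=0$ and $\theta_2=1$. The assertion follows from Theorem \ref{T:main}(ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:reg}]
Lemma \ref{L:kernel} covers the NTK for all $d,s\geq1$. A Mat\'ern kernel of order $s-\frac12$ has a Fourier transform proportional to $(\omega^2+|\xi|^2)^{-\tau}$ for some $\omega>0$. It is thus also the kernel of a classical pseudodifferential operator of order $-2\tau$ with positive principal symbol, and its space is $H^\tau(\OO)$. No other property of the kernel was used. With one sample and $\AA_1$ the identity, \eqref{E:solve} and the choice of $P$ in Lemma \ref{L:screen} are trivial. The proof of Theorem \ref{T:main} now applies with $n_1=d$ and $p_1=s-1$, and with the index $2$ omitted.
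\end{proof}

\begin{thebibliography}{99}
\bibitem{Bach} F. Bach. Breaking the curse of dimensionality with convex neural networks. \emph{J. Mach. Learn. Res.}, 18(19):1--53, 2017.
\bibitem{Ball} K. Ball. Eigenvalues of Euclidean distance matrices. \emph{J. Approx. Theory}, 68:74--82, 1992.
\bibitem{Barthelme} S. Barthelm\'e and K. Usevich. Spectral properties of kernel matrices in the flat limit. \emph{SIAM J. Matrix Anal. Appl.}, 42:17--57, 2021.
\bibitem{BiettiBach} A. Bietti and F. Bach. Deep equals shallow for ReLU networks in kernel regimes. In \emph{ICLR}, 2021.
\bibitem{Bombari} S. Bombari, M. H. Amani, and M. Mondelli. Memorization and optimization in deep neural networks with minimum over-parameterization. In \emph{NeurIPS}, 2022.
\bibitem{Gan} W. Gan, Y. Li, Q. Lin, and Z. Shi. Neural tangent kernel of neural networks with loss informed by differential operators. arXiv:2503.11029, 2025.
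\bibitem{Gao} Y. Gao, Y. Gu, and M. Ng. Gradient descent finds the global optima of two-layer physics-informed neural networks. In \emph{ICML}, 2023.
\bibitem{Holzmuller} D. Holzm\"uller and M. D. Sch\"olpple. Beyond ReLU: how activations affect neural kernels and random wide networks. arXiv:2506.22429, 2025.
\bibitem{Jacot} A. Jacot, F. Gabriel, and C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. In \emph{NeurIPS}, 2018.
\bibitem{JinWu} B. Jin and L. Wu. On the extreme eigenvalues of the Gram matrix in physics-informed neural networks for the Poisson equation. arXiv:2608.22426, 2026.
\bibitem{JinWuSym} B. Jin and L. Wu. The symmetry of differential neural tangent kernel under the orthogonal group. arXiv:2610.34023, 2026.
\bibitem{Kallenberg} O. Kallenberg. \emph{Foundations of Modern Probability}. Springer, second edition, 2002.
\bibitem{Karhadkar} K. Karhadkar, M. Murray, and G. Mont\'ufar. Bounds for the smallest eigenvalue of the NTK for arbitrary spherical data of arbitrary dimension. arXiv:2405.14630, 2024.
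\bibitem{KunisNagel} S. Kunis and D. Nagel. On the smallest singular value of multivariate Vandermonde matrices with clustered nodes. \emph{Linear Algebra Appl.}, 604:1--20, 2020.
\bibitem{LiLiao} W. Li and W. Liao. Stable super-resolution limit and smallest singular value of restricted Fourier matrices. \emph{Appl. Comput. Harmon. Anal.}, 51:118--156, 2021.
\bibitem{LionsMagenes} J.-L. Lions and E. Magenes. \emph{Non-Homogeneous Boundary Value Problems and Applications, Vol. I}. Springer, 1972.
\bibitem{LiuMaoXu} X. Liu, T. Mao, and J. Xu. Condition numbers and eigenvalue spectra of shallow networks on spheres. arXiv:2511.02625, 2025.
\bibitem{Lyu} Z. Lyu. Checkable NTK positivity and finite-width gradient descent for scalar- and vector-valued PINNs with strong-form, weak-form, and nonlocal linear constraints. arXiv:2610.04357, 2026.
\bibitem{Montanari} A. Montanari and Y. Zhong. The interpolation phase transition in neural networks: memorization and generalization under lazy training. \emph{Ann. Statist.}, 50:2816--2847, 2022.
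\bibitem{NarcowichWard} F. J. Narcowich and J. D. Ward. Norms of inverses and condition numbers for matrices associated with scattered data. \emph{J. Approx. Theory}, 64:69--94, 1991.
\bibitem{Nguyen} Q. Nguyen, M. Mondelli, and G. Mont\'ufar. Tight bounds on the smallest eigenvalue of the neural tangent kernel for deep ReLU networks. In \emph{ICML}, 2021.
\bibitem{Raissi} M. Raissi, P. Perdikaris, and G. E. Karniadakis. Physics-informed neural networks: a deep learning framework for solving forward and inverse problems involving nonlinear partial differential equations. \emph{J. Comput. Phys.}, 378:686--707, 2019.
\bibitem{Schaback} R. Schaback. Error estimates and condition numbers for radial basis function interpolation. \emph{Adv. Comput. Math.}, 3:251--264, 1995.
\bibitem{SilvermanBrown} B. Silverman and T. Brown. Short distances, flat triangles and Poisson limits. \emph{J. Appl. Probab.}, 15:815--825, 1978.
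\bibitem{Soshnikov} A. Soshnikov. Poisson statistics for the largest eigenvalues of Wigner random matrices with heavy tails. \emph{Electron. Commun. Probab.}, 9:82--91, 2004.
\bibitem{Stein} M. L. Stein. The screening effect in kriging. \emph{Ann. Statist.}, 30:298--323, 2002.
\bibitem{Stone} C. J. Stone. Consistent nonparametric regression. \emph{Ann. Statist.}, 5:595--620, 1977.
\bibitem{Taylor} M. E. Taylor. \emph{Partial Differential Equations II}. Springer, second edition, 2011.
\bibitem{Velikanov} M. Velikanov and D. Yarotsky. Universal scaling laws in the gradient descent training of neural networks. arXiv:2105.00507, 2021.
\bibitem{WangYu} S. Wang, X. Yu, and P. Perdikaris. When and why PINNs fail to train: a neural tangent kernel perspective. \emph{J. Comput. Phys.}, 449:110768, 2022.
\end{thebibliography}

\end{document}
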